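# Exact Implementation of the von Stengel-Forges Polytope in All Two-Player Extensive-Form Games with Polynomially Many Nonlocal Boxes in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Stengel-Forges polytope $\mathcal V$ is a compact relaxation of the set of correlation plans of a two-player perfect-recall game. Farina and Sandholm proved that it is exact in triangle-free games, and gave an eight-leaf game that their method cannot handle. In that game $\mathcal V$ has a fractional vertex, known in physics as the Popescu-Rohrlich (PR) box. We ask whether this one vertex accounts for the whole gap, in every game, and we show that it does. Let the mediator give each player a sealed recommendation device, and let the two devices share randomness and PR boxes but never communicate. Then the plans that the mediator can produce are exactly the points of $\mathcal V$. Each is produced without error, using a number of boxes whose expectation is polynomial in the game size. Consequently, the standard linear programs for extensive-form correlated, extensive-form coarse correlated and normal-form coarse correlated equilibria compute optimal equilibria for such a mediator in every two-player perfect-recall game. To our knowledge, earlier simulations of general no-signaling correlations by PR boxes were approximate, covered one round only, and came with exponential cost bounds.

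## 1 Introduction

In a correlated equilibrium, a mediator recommends actions that the players are free to ignore [1]. Von Stengel and Forges [2] adapted this idea to game trees. Their mediator prepares a sealed recommendation for every information set, and a player opens it only on arriving there. The resulting *extensive-form correlated equilibrium (EFCE)* has two coarser relatives, the *extensive-form coarse correlated equilibrium (EFCCE)* and the *normal-form coarse correlated equilibrium (NFCCE)* [3]. All three are defined by linear incentive constraints on the polytope $\Xi$ of *correlation plans*.

With two players, $\Xi$ lies inside a polytope $\mathcal V$ of polynomial description. The two coincide in games without chance moves [2]. Farina and Sandholm [4] extended the equality to *triangle-free* games, which include all games with public chance moves. They also showed that $\Xi=\mathcal V$ holds exactly when $\mathcal V$ has integral vertices. In general, finding an optimal equilibrium is NP-hard [2], and later work has developed parameterized algorithms [5] and finer hardness results [6].

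The linear program over $\mathcal V$ can nevertheless be solved in every game. What does it compute when the game has a triangle? Consider the third example of [4, Figure 2], the one on which the decomposition of that paper fails. Its polytope $\mathcal V$ is the no-signaling polytope with binary inputs and outputs. The fractional vertices of that polytope are the *PR box* [7] and its relabelings [8]. Larger games have far more complicated fractional vertices, spread over many rounds of play. **Can all of them be assembled from copies of the one in this example?**

We show that they can. Replace each player's envelopes by a sealed device, and let the two devices share PR boxes. In every two-player perfect-recall game, such devices produce exactly the points of $\mathcal V$, and polynomially many boxes suffice in expectation (Theorem 2). The linear programs over $\mathcal V$ therefore give optimal equilibria for these mediators, with no condition on the chance moves (Theorem 3). PR boxes are a hypothetical resource, so this identifies what the relaxation optimizes. It does not give an algorithm for ordinary EFCE.

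In one-round games, the constraints of $\mathcal V$ express *belief invariance* [9], or equivalently no-signaling. Whether PR boxes generate all such correlations has been studied in physics. They simulate exactly all one-round correlations with binary outputs [10, 11]. Dupuis et al. [12] showed that no bounded number of them simulates a certain three-output correlation exactly. The two closest results to ours are the following.

- Forster and Wolf [13] *approximate* every one-round correlation. Their bound on the number of boxes is exponential in the alphabet size of an intermediate permutation box.
- Bodor, Kálmán and Koniorczyk [14] simulate exactly, with finite expected cost, the extremal one-round correlations with *two inputs per party*.

Our simulation is exact, has polynomial expected cost, and allows any finite alphabets and any number of rounds. It thus covers the sequential correlations of Gallego et al. [15] (Corollary 1). A recent result of Tang, Wang and Bai [16] is incomparable: it uses a bounded number of boxes for the continuum of binary measurements on a fixed two-qubit state.

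The results fit together as follows.

$$v\in\mathcal V\ \overset{\text{Thm. 1}}{\Longrightarrow}\ \text{grid of permutation boxes}\ \overset{\text{Lem. 6}}{\Longrightarrow}\ \text{patchworks of sweeps}\ \overset{\text{Lem. 4, 5}}{\Longrightarrow}\ \text{PR boxes}\ \overset{\text{Lem. 1}}{\Longrightarrow}\ v\in\mathcal V .$$

Several ingredients are borrowed. Permutation boxes come from [13], and the evaluation of circuits on shared bits from [17, 18]. Opening boxes in opposite orders and repeating until both parties see success is the idea of [14]. Our success test is a form of Bennett's uncomputation [19], and the grid is modeled on Fomin's growth diagrams [20]. The new steps are the grid decomposition of $\mathcal V$ and the polynomial-cost emulation of its boxes, whose alphabets can be exponentially large.

## 2 Preliminaries

**Extensive-form games.** We consider finite two-player games with perfect recall and arbitrary chance moves. The game tree has $N$ nodes. Player $i$ has information sets $\mathcal I_i$, and $A_I$ is the ordered set of actions at $I$. The set $\Sigma_i$ of *sequences* consists of the empty sequence $\varnothing$ and the pairs $Ia$ with $I\in\mathcal I_i$ and $a\in A_I$. We identify a sequence with the list of the player's own moves ending in it. The parent sequence of $I$ is $\sigma(I)$, and $d_i$ is the greatest length of a sequence of Player $i$. We write $[n]=\{0,\dots,n-1\}$.

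Throughout, $I\in\mathcal I_1$ and $J\in\mathcal I_2$. They are *connected*, $I\rightleftharpoons J$, if some path from the root meets both. Two sequences are *relevant*, $\sigma_1\bowtie\sigma_2$, if one is empty or their last information sets are connected. We write $I\bowtie\sigma_2$ if $Ia\bowtie\sigma_2$ for the actions $a\in A_I$, and similarly $\sigma_1\bowtie J$. By perfect recall, shortening either sequence preserves relevance.

**The polytopes $\mathcal V$ and $\Xi$.** The polytope $\mathcal V$ consists of the nonnegative vectors $v$, indexed by relevant pairs, with $v[\varnothing,\varnothing]=1$ and

$$\sum_{a\in A_I}v[Ia,\sigma_2]=v[\sigma(I),\sigma_2]\quad(I\bowtie\sigma_2),\qquad \sum_{b\in A_J}v[\sigma_1,Jb]=v[\sigma_1,\sigma(J)]\quad(\sigma_1\bowtie J).\tag{1}$$

A distribution over pure strategy profiles gives a point of $\mathcal V$ whose entry at $(\sigma_1,\sigma_2)$ is the probability that the profile prescribes both sequences. These points form $\Xi$.

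**Boxes.** A *permutation box* on a finite set $S$ is given by permutations $\pi_{x,y}$ of $S$. It has two ports, each usable once. Port 1 takes an input $x$ and immediately returns $z\in S$. Port 2 takes an input $y$ and immediately returns $z'\in S$. Whichever port is used first returns a fresh uniform element, and the other returns the element for which $z'=\pi_{x,y}(z)$. The *PR box* is the case $x,y\in\{0,1\}$, $S=\{0,1\}$ and $z'=z\oplus xy$.

**Assisted mediators.** A *mediator with boxes* draws a random seed and gives each player a device. Device $i$ holds the seed and port $i$ of each of countably many boxes. When Player $i$ reaches an information set and has obeyed so far, her device is told that information set. It then uses some boxes adaptively and displays one action. We require it to answer with probability one. After a deviation it stays silent.

The devices never communicate. Like the envelopes of [2], they are sealed: a player sees only the displayed actions. The mediator is *assisted* if all its boxes are PR boxes. Its *cost* is the number of boxes used by at least one device.

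The *plan* of the mediator is the vector $v$ defined as follows. Show device $i$ the information sets of $\sigma_i$ in order, stopping it if it departs from $\sigma_i$. Then $v[\sigma_1,\sigma_2]$ is the probability that the devices recommend $\sigma_1$ and $\sigma_2$. Mediators without boxes have exactly the plans in $\Xi$.

**Lemma 1.** *The plan of a mediator with boxes does not depend on how the queries to the two devices are interleaved, and it belongs to $\mathcal V$.*

An *assisted EFCE, EFCCE or NFCCE* is an assisted mediator under which no player gains by deviating. As usual, a player may stop obeying after seeing a recommendation (EFCE), before seeing one (EFCCE), or only at the start of the game (NFCCE). All proofs are in the appendices.

## 3 A Grid Decomposition of $\mathcal V$

This section builds every rational point of $\mathcal V$ from $d_1d_2$ permutation boxes. Three examples motivate the construction.

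**First example.** Take the tree of the third example of [4]. Player 1 observes a fair bit $x$ and sends a bit $y$. Player 2 observes only $y$ and picks a bit $b$. We assign the following payoffs:

- $(1,1)$ if $y=0$ and $b=0$;
- $(0,4)$ if $y=1$ and $b\ne x$;
- $(0,0)$ otherwise.

An ordinary mediator draws recommendations $y_0,y_1,b_0,b_1$, one for each information set. In an EFCE, $y_x=1$ forces $b_0=1$, or Player 1 would send 0. Likewise $y_x=0$ forces $b_0=0$, or Player 2 would disobey. Hence $y_0=y_1$, the play is independent of $x$, and every EFCE has welfare 2.

Now let the devices feed $x$ and $y$ into one PR box and recommend its outputs. On the path of play, $y$ is uniform and Player 2 always takes his best action. If Player 1 is told to send 1 and sends 0, she meets $b=1$ and gains nothing. This is an assisted EFCE with welfare 3.

**Second example.** Suppose that each player moves once and that all entries of $v$ are multiples of $1/D$. Cut $[D]$ into intervals of lengths $Dv[Ia,\varnothing]$, and again into intervals of lengths $Dv[\varnothing,Jb]$. For connected $I$ and $J$, the constraints (1) give a permutation that sends $Dv[Ia,Jb]$ points from the interval of $a$ to the interval of $b$. One permutation box with inputs $I$ and $J$ therefore produces $v$. This is the reduction of [13].

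**Third example.** Now let Player 2 move twice. After his first move $Jb$, the law of Player 1's action is a conditional law given $Jb$. His second recommendation must be coupled with that law, but device 1 does not know $Jb$.

We will represent each conditional law by its own uniform number in $[D]$. Device 1 starts at Player 2's *last* round and works backwards, with one box translating each number into the previous one. Intermediate numbers are stored as sums of two shares, one per device. When both players move several times, each device works backwards through the other's rounds, and the boxes form a grid.

### 3.1 Conditional Laws and the Exchange Permutation

Fix a rational $v\in\mathcal V$. For *every* $I\in\mathcal I_1$ and $\sigma_2\in\Sigma_2$, define a distribution $p_{I|\sigma_2}$ on $A_I$ by the first rule that applies.

1. If $I\bowtie\sigma_2$ and $v[\sigma(I),\sigma_2]>0$, let $p_{I|\sigma_2}(a)=v[Ia,\sigma_2]/v[\sigma(I),\sigma_2]$.
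2. If $\sigma_2=Jb$, let $p_{I|\sigma_2}=p_{I|\sigma(J)}$.
3. Otherwise, put all the mass on the first action.

Define the distributions $q_{J|\sigma_1}$ on $A_J$ symmetrically.

**Lemma 2.** *For all $I,J,a,b$,*

$$p_{I|\sigma(J)}(a)\,q_{J|Ia}(b)=q_{J|\sigma(I)}(b)\,p_{I|Jb}(a).\tag{2}$$

*If $\sigma_1=(I_1a_1,\dots,I_ma_m)$ and $\sigma_2=(J_1b_1,\dots,J_lb_l)$ are relevant, then*

$$v[\sigma_1,\sigma_2]=\prod_{i=1}^m p_{I_i|\varnothing}(a_i)\prod_{j=1}^l q_{J_j|\sigma_1}(b_j).\tag{3}$$

Let $D_0\ge2$ be a common denominator of all these distributions, and put $D=D_0^2$. Each distribution $p$ among them cuts $[D]$ into consecutive intervals $C(p,a)$ of lengths $Dp(a)$. A number in $C(p,a)$ *decodes to $a$ under $p$*.

Identity (2) says that two rectangles have equal area. We match their points using shears.

**Lemma 3.** *Let $1\le w\le D$ and $h\ge1$, and suppose that $k=wh/D$ is an integer. Define $B_{w,h}(x,y)=(x',y')$ by*

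$$x'=\big(x+\lfloor yD/h\rfloor\big)\bmod D,\qquad y'=\big(y+k-\lceil (x'+1)h/D\rceil\big)\bmod h .$$

*Then $B_{w,h}$ is a permutation of $[D]\times[h]$ that maps $[w]\times[h]$ onto $[D]\times[k]$.*

We now define the *exchange permutation* $\varphi_{I,J}$ of $[D]^3$. Given $(z_1,z_2,z_3)$, decode $z_1$ to $a$ under $p_{I|\sigma(J)}$, and then decode $z_2$ to $b$ under $q_{J|Ia}$. Put

$$w=Dp_{I|\sigma(J)}(a),\quad h=Dq_{J|Ia}(b),\quad w'=Dp_{I|Jb}(a),\quad h'=Dq_{J|\sigma(I)}(b).$$

By (2) and the choice of $D$, the number $k=wh/D=w'h'/D$ is a positive integer. Proceed in four steps.

1. Subtract from $z_1$ and $z_2$ the left endpoints of their intervals. The point now lies in $[w]\times[h]\times[D]$.
2. Apply $B_{w,h}$ to $(z_1,z_2)$. The point now lies in $[D]\times[k]\times[D]$.
3. Apply $B_{w',h'}^{-1}$ to $(z_3,z_2)$. The point now lies in $[D]\times[h']\times[w']$.
4. Add to $z_2$ and $z_3$ the left endpoints of $C(q_{J|\sigma(I)},b)$ and $C(p_{I|Jb},a)$, respectively.

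For each $(a,b)$, these steps give a bijection

$$C(p_{I|\sigma(J)},a)\times C(q_{J|Ia},b)\times[D]\ \longrightarrow\ [D]\times C(q_{J|\sigma(I)},b)\times C(p_{I|Jb},a).\tag{4}$$

The blocks on each side of (4) partition $[D]^3$, so $\varphi_{I,J}$ is a permutation.

### 3.2 The Devices

We use numbers $r_{i,j}=r^1_{i,j}+r^2_{i,j}$ and $s_{i,j}=s^1_{i,j}+s^2_{i,j}$ modulo $D$. The superscript names the device that holds the share. Informally, $r_{i,j}$ encodes Player 1's $i$-th action given Player 2's first $j$ moves, and $s_{i,j}$ encodes Player 2's $j$-th action given Player 1's first $i$ moves. Set $r^2_{i,0}=s^1_{0,j}=0$.

There is one box for each $(i,j)$ with $1\le i\le d_1$ and $1\le j\le d_2$.

| | Input to box $(i,j)$ | Output of box $(i,j)$ |
|---|---|---|
| Device 1 | $I,\ r^1_{i,j},\ s^1_{i-1,j}$ | $(r^1_{i,j-1},\ s^1_{i,j},\ u)$ |
| Device 2 | $J,\ r^2_{i,j-1},\ s^2_{i,j}$ | $(u',\ s^2_{i-1,j},\ r^2_{i,j})$ |

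Its permutation of $[D]^3$, with additions modulo $D$, is

$$\pi(z)=\varphi_{I,J}\big(z+(r^2_{i,j-1},s^2_{i,j},0)\big)-(0,s^1_{i-1,j},r^1_{i,j}).\tag{5}$$

Once both ports have been used, we therefore have

$$\varphi_{I,J}(r_{i,j-1},s_{i,j},u)=(u',s_{i-1,j},r_{i,j}).\tag{6}$$

The devices run as follows.

- At its $i$-th information set $I$, device 1 draws $r^1_{i,d_2}$ uniformly. It uses boxes $(i,d_2),\dots,(i,1)$ in this order, and recommends the decoding of $r^1_{i,0}$ under $p_{I|\varnothing}$.
- At its $j$-th information set $J$, device 2 draws $s^2_{d_1,j}$ uniformly. It uses boxes $(d_1,j),\dots,(1,j)$ in this order, and recommends the decoding of $s^2_{0,j}$ under $q_{J|\varnothing}$.

Each device holds every input by the time it is needed.

**Theorem 1.** *For every two-player perfect-recall game and every rational $v\in\mathcal V$, this mediator with $d_1d_2$ permutation boxes has plan $v$.*

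## 4 From Permutation Boxes to PR Boxes

A protocol that uses PR boxes *emulates* a permutation box if it has two properties.

- Either party, running first on any input, halts almost surely with a uniform element of $S$.
- The other party, running afterwards on any input, uses the same PR boxes and returns the element dictated by $\pi_{x,y}$.

Replacing boxes by emulations on disjoint supplies of PR boxes does not change a mediator's plan.

The number $D$ can be exponential in $N$, so the emulation has to exploit the form of (5). We begin with permutations that can be computed in place in one pass.

**Definition 1.** Let $G$ be a product of finitely many *registers*, each holding an integer modulo a power of two. A *sweep* is a map $z\mapsto z'$ on $G$ of the form

$$z'_\ell=z_\ell+f_\ell(z'_1,\dots,z'_{\ell-1},z_{\ell+1},z_{\ell+2},\dots),\qquad \ell=1,2,\dots$$

Every sweep is a permutation, because its updates can be undone in reverse order.

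**Lemma 4.** *Suppose that $G$ has $K$ bits and every $\pi_{x,y}$ is a sweep. Suppose also that the functions $f_\ell$, with $x$ and $y$ as additional arguments, have Boolean circuits of total size $T$. Then the box can be emulated with $O(K(T+K))$ PR boxes in the worst case.*

The grid boxes are sweeps only piece by piece.

**Definition 2.** Permutations $\pi_{x,y}$ of a set $S\subseteq G$ form an *$m$-patchwork* if there are sweeps $\Psi_{x,y,c}$ of $G$, for $c\in[m]$, and labelings $\kappa_{x,y}:S\to[m]$ such that

$$\pi_{x,y}(z)=\Psi_{x,y,\kappa_{x,y}(z)}(z)\qquad\text{for all }z\in S .$$

Its *complexity* is the total size of given circuits for the update functions of $\Psi$, for $\kappa$, for $\kappa'=\kappa\circ\pi^{-1}$, and for membership in $S$. The circuits take $x$, $y$ and, for $\Psi$, also $c$ as arguments.

Neither party can tell which piece applies. Instead they guess its label, in two shares, and each learns only whether the guess was right.

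**Lemma 5.** *Let $m$ be a power of two, and let $G$ have $K$ bits. An $m$-patchwork of complexity $T$ can be emulated by independent trials. Each trial uses $\mathrm{poly}(K,T,\log m)$ PR boxes and succeeds with probability $|S|/(m|G|)$.*

**Lemma 6.** *The permutations (5) form an $m$-patchwork on three registers, with $m=O(N^2)$ a power of two, $|S|/|G|>1/8$, and complexity $\mathrm{poly}(N,\log D)$.*

Together with Theorem 1, these lemmas give the main result.

**Theorem 2.** *There is a polynomial $P$ such that the following hold in every two-player perfect-recall game with $N$ nodes.*

1. *The plans of assisted mediators are exactly the points of $\mathcal V$.*
2. *Every $v\in\mathcal V$ is the plan of an assisted mediator with expected cost at most $P(N)$, however the players behave.*
3. *If $v$ is rational, that mediator can be constructed in polynomial time in $N$ and the encoding length of $v$.*
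4. *For $0<\varepsilon\le1/2$, some assisted mediator with worst-case cost at most $P(N)\log_2(1/\varepsilon)$ has a plan within $\varepsilon$ of $v$ in every coordinate.*

**Theorem 3.** *In every two-player perfect-recall game, the plans of assisted EFCEs, EFCCEs and NFCCEs are exactly the points of $\mathcal V$ that satisfy the corresponding incentive constraints. For rational game data and a rational linear objective, an optimal assisted equilibrium of each kind, including its devices, can be computed in polynomial time.*

In triangle-free games $\Xi=\mathcal V$ [4], so the boxes add nothing. The first example shows that with a triangle they can raise the optimal welfare.

Theorem 2 also applies outside game theory. A *sequential no-signaling correlation* [15] is a table $\Pr(a_1\dots a_s,b_1\dots b_t\mid x_1\dots x_s,y_1\dots y_t)$ with the following property: summing out a party's outputs from some round onwards removes the dependence on her inputs from that round onwards.

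**Corollary 1.** *Every two-party sequential no-signaling correlation with finite alphabets can be simulated exactly, round by round and without communication, from shared randomness and PR boxes. The expected number of boxes is polynomial in the number of rounds and the number of entries of the table.*

## 5 Limits of the Construction

The devices may use an unbounded number of boxes, and they open them in different orders. Both features are necessary.

Let chance draw two uniform bits $x$ and $y$. Player 1 sees only $x$ and picks $a\in\mathbb Z_3$. Player 2 sees only $y$ and picks $b\in\mathbb Z_3$. Let $v_3\in\mathcal V$ be uniform on the pairs with $b-a\equiv xy\pmod 3$. By [12, Theorem 1], no assisted mediator of bounded cost has plan $v_3$. Unbounded cost alone does not help either.

**Proposition 1.** *No assisted mediator whose two devices both use boxes in increasing order of index has plan $v_3$, even if its expected cost is infinite.*

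The restriction to two players also matters for our question. Barrett and Pironio [10] give a five-party no-signaling correlation that no bounded number of pairwise PR boxes simulates exactly. We make no claim about games with more players.

## 6 Conclusions

The von Stengel-Forges polytope of any two-player perfect-recall game is the set of plans of sealed, non-communicating devices that share PR boxes. In this sense the single fractional vertex in the example of Farina and Sandholm generates the entire gap between $\mathcal V$ and $\Xi$, at polynomial expected cost. We leave open which points of $\mathcal V$ can be produced exactly at bounded cost, and whether every other fractional vertex could replace the PR box.

## Broader Impact

This work is theoretical. PR boxes cannot be built from classical or quantum systems without communication. A designer who solves the program over $\mathcal V$ in a game with triangles should therefore treat its value as an upper bound, which ordinary sealed recommendations may not attain.

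## Appendix A The Grid Decomposition

### A.1 Plans and Conditional Laws

**Proof of Lemma 1.** Fix the seed. A *transcript* of a device is its finite list of used boxes, with their inputs and outputs. It determines the device's recommendations.

Take one transcript for each device, each consistent with that device's program and queries. If some box occurring in both violates $z'=\pi_{x,y}(z)$, the pair has probability zero. Otherwise its probability is the product of $1/|S|$ over all boxes occurring in at least one of them. Neither case depends on the interleaving. Summing over the pairs that recommend $(\sigma_1,\sigma_2)$ and averaging over the seed proves the first claim.

For the first constraint in (1), schedule the query $I$ last. The device almost surely answers with exactly one action, so the probabilities $v[Ia,\sigma_2]$ sum to $v[\sigma(I),\sigma_2]$. The second constraint is symmetric. Nonnegativity and $v[\varnothing,\varnothing]=1$ are immediate. ∎

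**Proof of Lemma 2.** Suppose first that $I\rightleftharpoons J$ and $v[\sigma(I),\sigma(J)]>0$. If $v[Ia,\sigma(J)]>0$, the left side of (2) telescopes to $v[Ia,Jb]/v[\sigma(I),\sigma(J)]$. If $v[Ia,\sigma(J)]=0$, both that ratio and the left side vanish. By symmetry, the right side equals the same ratio.

In the remaining cases, either $I$ and $J$ are not connected, or (1) gives $v[Ia,\sigma(J)]=v[\sigma(I),Jb]=0$. Rule 2 then gives $p_{I|Jb}=p_{I|\sigma(J)}$ and $q_{J|Ia}=q_{J|\sigma(I)}$, and (2) follows.

For (3), note that $v[\sigma_1,Jb]=v[\sigma_1,\sigma(J)]\,q_{J|\sigma_1}(b)$ whenever $\sigma_1\bowtie J$. This holds by rule 1 if $v[\sigma_1,\sigma(J)]>0$, and both sides vanish otherwise. Likewise $v[Ia,\varnothing]=v[\sigma(I),\varnothing]\,p_{I|\varnothing}(a)$. Apply these identities along $\sigma_2$ and then along $\sigma_1$. ∎

**Proof of Lemma 3.** Each of the two updates is invertible, so $B_{w,h}$ is a permutation. Let $(x,y)\in[w]\times[h]$, and write $x+\lfloor yD/h\rfloor=x'+eD$ with $e$ an integer. Put $\bar y=y-eh$, so that $x=x'-\lfloor\bar yD/h\rfloor$.

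The condition $0\le x\le w-1$ becomes $x'+1-w\le \bar yD/h<x'+1$. Multiplying by $h/D$ gives

$$(x'+1)h/D-k\le\bar y<(x'+1)h/D .$$

Hence $\bar y+k-\lceil(x'+1)h/D\rceil$ lies in $[k]$, which is contained in $[h]$. This number is congruent to $y'$ modulo $h$, so it equals $y'$. Thus $[w]\times[h]$ is mapped into $[D]\times[k]$, and the two sets have the same size. ∎

### A.2 Correctness of the Devices

**Proof of Theorem 1.** Let $\sigma_1=(I_1a_1,\dots,I_ma_m)$ and $\sigma_2=(J_1b_1,\dots,J_lb_l)$ be relevant. By Lemma 1 we may run device 1 first.

Its boxes are then fresh, so each $r_{i,0}=r^1_{i,0}$ is uniform given the past. It therefore recommends $\sigma_1$ with probability $\prod_i p_{I_i|\varnothing}(a_i)$. Condition on any run in which it does so, and stop it there.

Now run device 2. Let $\sigma_1^i$ and $\sigma_2^j$ denote the prefixes of lengths $i$ and $j$. We claim that whenever device 2 has recommended $\sigma_2^j$,

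$$r_{i,j}\in C\big(p_{I_i|\sigma_2^j},a_i\big)\qquad\text{for all }1\le i\le m.\tag{7}$$

For $j=0$, this says that device 1 recommended $\sigma_1$. Assume (7) for $j-1$, and show $J=J_j$ to device 2, so that $\sigma(J)=\sigma_2^{j-1}$.

The share $s^2_{m,j}$ is uniform given the past. If $m=d_1$, it is drawn afresh. Otherwise it comes from box $(m+1,j)$, which device 1 has not used. Hence $s_{m,j}$ is uniform too. Let $b$ be its decoding under $q_{J|\sigma_1}$, so that $b$ has law $q_{J|\sigma_1}$.

Device 2 next uses boxes $(m,j),\dots,(1,j)$. Suppose that $s_{i,j}\in C(q_{J|\sigma_1^i},b)$, as is true for $i=m$. By (7) for $j-1$, the triple $(r_{i,j-1},s_{i,j},u)$ lies in the left block of (4) for $I_i,J,a_i,b$. By (6),

$$s_{i-1,j}\in C\big(q_{J|\sigma_1^{i-1}},b\big)\qquad\text{and}\qquad r_{i,j}\in C\big(p_{I_i|Jb},a_i\big).$$

Descending from $i=m$ to $i=1$ shows that $s^2_{0,j}=s_{0,j}$ decodes to $b$ under $q_{J|\varnothing}$. So device 2 recommends $b$. This equals $b_j$ with conditional probability $q_{J_j|\sigma_1}(b_j)$, and in that event (7) holds for $j$.

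Multiplying the conditional probabilities gives the right side of (3), which is $v[\sigma_1,\sigma_2]$. ∎

## Appendix B Emulation by PR Boxes

### B.1 Sweeps and Patchworks

**Proof of Lemma 4.** We first recall the construction of [17, 18]. Let $F(X,Y)$ have a circuit with $t$ gates, where party 1 knows $X$ and party 2 knows $Y$. Represent each wire as $\alpha\oplus\beta$, with one share per party. XOR and NOT gates are computed locally. For an AND gate, expand

$$(\alpha_1\oplus\beta_1)(\alpha_2\oplus\beta_2)=\alpha_1\alpha_2\oplus\beta_1\beta_2\oplus\alpha_1\beta_2\oplus\alpha_2\beta_1 ,$$

and obtain shares of the last two terms from two PR boxes. Finally, both parties add the output of one more PR box, used with inputs 0. This takes $O(t+1)$ boxes, and neither party waits for the other. Whoever runs first obtains a uniform bit, and the XOR of the two results is $F(X,Y)$.

Now list the $K$ bits of $G$ register by register, with the most significant bit of each register first. Write $z^{(t)}$ for the $t$-th bit of $z$. A carry in the addition $z_\ell+f_\ell$ depends only on $f_\ell$ and on less significant bits of $z_\ell$. The sweep therefore has the form

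$$z'^{(t)}=z^{(t)}\oplus F_t\big(x,z^{(t+1)},\dots,z^{(K)};\ y,z'^{(1)},\dots,z'^{(t-1)}\big),\tag{8}$$

where each $F_t$ has a circuit of size $O(T+K)$.

Prepare one copy of the construction above for each $F_t$. Party 1 runs the copies in the order $K,\dots,1$ and calls her results $z^{(t)}$. Party 2 runs them in the order $1,\dots,K$ and calls his results $z'^{(t)}$. Each knows the required arguments in time. Whoever runs first obtains $K$ independent uniform bits. Once both have run, all the equations (8) hold, so $z'=\pi_{x,y}(z)$. ∎

**Proof of Lemma 5.** We suppress $x$ and $y$, and extend $\kappa$ and $\kappa'$ to $G$ by the value 0. Add one register modulo $m$ before those of $G$ and one after them. Consider the map $(e_1,z,e_2)\mapsto(e_1',z',e_2')$ given by

$$e_1'=e_1+\kappa(z)-e_2,\qquad z'=\Psi_{e_1'+e_2}(z),\qquad e_2'=e_2+e_1'-\kappa'(z').$$

Each update adds a function of the current values of the other registers, so this map is a sweep. A trial emulates it by Lemma 4. Party 1 *accepts* if $e_1=0$ and $z\in S$. Party 2 *accepts* if $e_2'=0$ and $z'\in S$.

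Suppose that party 1 accepts. Then $e_1'+e_2=\kappa(z)$, so $z'=\pi(z)\in S$ and $e_2'=\kappa(z)-\kappa'(z')=0$. Hence party 2 accepts. The sweep is a bijection and both acceptance sets have $m|S|$ elements, so the converse holds as well.

Each party runs trials on fresh boxes until it accepts, and then returns $z$ or $z'$. The party that runs first sees independent uniform triples. It therefore accepts each trial with probability $|S|/(m|G|)$ and returns a uniform element of $S$. The other party, whatever its input, rejects the same trials, accepts the same one, and returns the matching element. ∎

**Proof of Lemma 6.** Choose $n$ with $2^{n-1}<D\le2^n$, and let $G=(\mathbb Z_{2^n})^3$ and $S=[D]^3$. Then $|S|/|G|>1/8$.

Evaluating (5) involves eight modular reductions. There are two for the incoming shares, two in $B_{w,h}$, two in $B_{w',h'}^{-1}$, and two for the outgoing shares. Each starts from a reduced residue and adds an integer whose absolute value is at most the modulus. So each quotient lies in $\{-1,0,1\}$.

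Let $\kappa(z)$ record these eight quotients, together with the positions of the decoded actions $a$ and $b$. There are at most $3^8N^2$ labels. Let $m$ be the next power of two.

Fix the box inputs and a label. This fixes $w,h,w',h'$ and all interval endpoints, and it turns each reduction into the addition of a constant. On the points with this label, (5) is thus given by the integer identities

$$\begin{aligned} z_1'&=z_1+\lfloor (z_2+c_1)D/h\rfloor+c_2,\\ z_2'&=z_2-\lceil (z_1'+1)h/D\rceil+\lceil (z_3+1)h'/D\rceil+c_3,\\ z_3'&=z_3-\lfloor (z_2'+c_4)D/h'\rfloor+c_5, \end{aligned}$$

where $c_1,\dots,c_5$ depend only on the box inputs and the label.

Evaluate the right sides on representatives in $[2^n]$ and reduce modulo $2^n$. This defines a sweep of $G$ that agrees with $\pi$ on the points with this label. For a label that names no pair of actions with a nonempty block in (4), take the identity sweep.

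The updates and $\kappa$ need only a table of the distributions $p$ and $q$, and arithmetic on numbers of $O(n)$ bits. To compute $\kappa'$, restore the outgoing shares, read $(a,b)$ from the right block of (4), undo the four steps and the incoming shares, and apply $\kappa$. All these circuits have size $\mathrm{poly}(N,\log D)$ and can be constructed in that time. ∎

### B.2 The Main Theorems

**Proof of Theorem 2.** By Lemma 1, the plan of an assisted mediator lies in $\mathcal V$. Part 1 thus follows from part 2.

Suppose first that $v$ is a vertex. The system defining $\mathcal V$ has at most $N^2$ variables and coefficients in $\{0,\pm1\}$. By Cramer's rule, the entries of $v$ have a common denominator $M\le(N^2)!$. Take $D_0$ to be twice the product of the nonzero integers $Mv[\sigma_1,\sigma_2]$. Then $\log D=O(N^4\log N)$.

Use the mediator of Theorem 1, and emulate each of its $d_1d_2\le N^2$ boxes by Lemmas 5 and 6. The plan is still $v$. In any play, the first device to use a grid box finds its PR boxes fresh. Each of its trials succeeds with probability more than $1/(8m)$, whatever happened earlier. The second device repeats the same trials. The expected cost is therefore at most $N^2\cdot8m\cdot\mathrm{poly}(N)$.

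A general $v$ is a convex combination of vertices, and we let the seed choose the vertex. This proves part 2. For rational $v$, such a combination can be found in polynomial time [21, Section 6.5]. The rest of the construction is explicit, which proves part 3.

For part 4, stop each emulation after $\lceil 8m\ln(N^2/\varepsilon)\rceil$ trials, and return a fixed element of $S$ if none succeeded. Couple this mediator with the exact one. The two behave identically unless some grid box exhausts its trials, which has probability at most $\varepsilon$. Enlarging $P$ if necessary gives the stated bound. ∎

**Proof of Theorem 3.** Let $v$ be the plan of an assisted mediator. For a leaf $z$, let $c(z)$ be its chance probability, $u_1(z)$ the payoff of Player 1, and $\sigma_i(z)$ the sequence of Player $i$ leading to it.

The path to $z$ fixes an interleaving of the queries. By Lemma 1, obedient players reach $z$ with probability $c(z)\,v[\sigma_1(z),\sigma_2(z)]$.

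Suppose instead that Player 1, on being recommended $Ia$, switches to a pure continuation strategy $\hat\pi$ from $I$. Write $\hat\pi(z)\in\{0,1\}$ for the indicator that $\hat\pi$ takes her actions from $I$ to $z$. The probability that she switches and reaches a leaf $z$ below $I$ is $c(z)\,\hat\pi(z)\,v[Ia,\sigma_2(z)]$. The deviation is unprofitable exactly when

$$\sum_{z\text{ below }Ia}c(z)u_1(z)\,v[\sigma_1(z),\sigma_2(z)]\ \ge\ \sum_{z\text{ below }I}c(z)u_1(z)\,\hat\pi(z)\,v[Ia,\sigma_2(z)].$$

For EFCCE, both sums range over the leaves below $I$, and $\sigma(I)$ replaces $Ia$ in the last factor. For NFCCE, they range over all leaves, and $\varnothing$ replaces $Ia$. Player 2 is symmetric. The gain of a general deviation is a sum of such gains, according to where the player first stops obeying. These are the usual incentive constraints [2, 3], and they depend only on $v$. Theorem 2 now gives the first claim.

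Maximizing a right side over $\hat\pi$ is a linear program over a sequence-form polytope. Dualizing it, as in [2, 3], gives a system of polynomial size. Optimize over $\mathcal V$ subject to these systems, and apply part 3 of Theorem 2 to the solution. ∎

**Proof of Corollary 1.** Let chance draw all inputs uniformly. Player 1 moves $s$ times, and at her $i$-th move she sees $x_1,\dots,x_i$ and her own past actions. Player 2 then moves $t$ times in the same way, seeing nothing of Player 1. This game has polynomial size, and all pairs of information sets are connected. The marginals $\Pr(a_1\dots a_i,b_1\dots b_j\mid x_1\dots x_i,y_1\dots y_j)$ are well defined and satisfy (1). Apply Theorem 2. ∎

### B.3 Boxes Used in a Common Order

**Proof of Proposition 1.** Suppose that such a mediator exists. Fix a seed for which, on all four input pairs, the devices almost surely halt with $b-a\equiv xy\pmod3$. We may let each device feed 0 into every box that it skips or never reaches, ignoring the result. This does not change the law of the recommendations.

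On inputs $(x,y)$, the two infinite output strings $\alpha,\beta\in\{0,1\}^{\mathbb N}$ then satisfy

$$\beta_t=\alpha_t\oplus X_t(x,\alpha_{<t})\,Y_t(y,\beta_{<t}),$$

where $X_t$ and $Y_t$ are the bits fed into box $t$. So $\beta=\phi_{xy}(\alpha)$ for an automorphism $\phi_{xy}$ of the infinite rooted binary tree, and $\alpha$ is uniform.

Tree automorphisms preserve the uniform measure. If one fixes every prefix of length $t-1$, then its square fixes every prefix of length $t$. By induction, the $2^t$-th power of any automorphism fixes every prefix of length $t$.

Let $f_x(\alpha)$ and $g_y(\beta)$ be the recommendations. Almost everywhere, $g_y\circ\phi_{xy}\equiv f_x+xy\pmod3$. Put $\Phi=\phi_{01}^{-1}\phi_{11}\phi_{10}^{-1}\phi_{00}$. Combining the four identities gives $f_0\circ\Phi\equiv f_0+1$ almost everywhere.

Choose a prefix, of length $t$ say, after which device 1 has halted on input 0. The function $f_0$ is constant on the strings with this prefix. These strings form a set of positive measure that $\Phi^{2^t}$ maps to itself. Hence $2^t\equiv0\pmod3$, a contradiction. ∎
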